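# The Price of a Scalar Time Score: Limits of Conditional Probability Paths for Gaussian Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional time score matching estimates a density ratio by regressing on the time scores of a conditional probability path. Its vectorized form works much better than its scalar form, and better paths have been proposed as another way to reduce the error. We determine how much each choice can gain when the target is a $D$-dimensional isotropic Gaussian with unknown mean, of norm $O(\sqrt D)$, and unknown variance in $[1/2,1]$. Our risk is the asymptotic mean squared error of the log-ratio times the number of independent training samples. It equals $D+1$ for maximum likelihood. With $r$ regression outputs, where $r$ divides $D$, the best worst-case risk over affine Gaussian paths is $\Theta(D^2/r)$. Over all paths chosen without knowing the target, it is $D^{3/2}/\sqrt r$ up to a logarithmic factor. Hence constant efficiency requires order $D$ outputs, and full vectorization attains it. The general lower bound uses stochastic localization and holds for every weighting. The matching path is built from threshold secret sharing, and uses weights that depend on the input and the target.

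## 1 Introduction

The ratio of two densities can be learned by training a classifier to tell their samples apart (Gutmann & Hyvärinen, 2012). In high dimensions the two samples are often too easy to separate, and the estimate is poor. Rhodes et al. (2020) therefore inserted intermediate distributions. Choi et al. (2022) passed to a continuous path, along which one learns the time derivative of the log-density, called the time score.

Yu et al. (2025) turned this task into a regression by conditioning the path on a data point. Their *Conditional Time Score Matching* (CTSM) has one output. Their vectorized variant, CTSM-v, has one output per coordinate. In their experiments CTSM-v is considerably more accurate, and of the two only CTSM-v can be trained on MNIST. They give asymptotic error formulas for both, but do not compare them. They also observe that the noise term in these formulas vanishes when the conditional and marginal time scores agree, and suggest looking for paths on which the two nearly agree.

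This raises the question of whether a good path can replace vectorization. We answer it on a Gaussian family that contains their first benchmark. Table 1 gives the answer.

| Conditional paths | Scalar, $r=1$ | $r$ outputs | Vectorized, $r=D$ |
|---|---|---|---|
| Affine Gaussian | $\Theta(D^2)$ | $\Theta(D^2/r)$ | $\Theta(D)$ |
| All target-independent paths | $\tilde\Theta(D^{3/2})$ | $\tilde\Theta(D^{3/2}/\sqrt r)$ | $\Theta(D)$ |

*Table 1. Smallest worst-case risk on the Gaussian family of Section 2, for $r$ dividing $D$. Weights may depend on the input and the target. The tilde hides a factor $\log^{3/2}(2D/r)$.*

First, in Section 3 we prove the lower bounds. They hold for every weighting. We also show that shrinking the normalized variance of the gap between conditional and marginal scores to $\delta$ gains at most a factor of order $\log(1/\delta)$.

Second, in Section 4 we construct paths that attain the bounds. The default CTSM-v is within a constant factor of maximum likelihood. For the scalar objective, a non-Gaussian path beats every affine Gaussian path by a factor of almost $\sqrt D$.

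Third, in Section 5 we collect the minimax rates. We also treat known variance, where our bounds are polynomial but do not match.

## 2 Background

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

**Targets.** The reference is $p_0=\mathcal N(0,I_D)$. The target is $p_\theta=\mathcal N(\mu,\rho I_D)$, with $\theta=(\mu,\rho)$, and we write $\theta_0=(0,1)$. For $0<T\le1$, let
$$\Theta_T=\{\theta:\ |\mu|^2\le16DT,\ \ (1+T)^{-1}\le\rho\le1\}.$$
Our main family is $\Theta_1$. It contains the benchmark $\mathcal N((4,\dots,4),I_D)$ of Yu et al. (2025). The parameter score is $S_\theta=\nabla_\theta\log p_\theta$, and the Fisher information is $I_\theta=\operatorname{diag}(I_D/\rho,\ D/(2\rho^2))$.

**Probability path.** A conditional path $p_t(x\mid z)$ runs from $p_0$ at $t=0$ to the point mass at $z$ at $t=1$. To form a training sample, draw $z\sim p_\theta$, an independent time $t$, and $x\sim p_t(\cdot\mid z)$. Split the coordinates into $r$ groups $x^{(1)},\dots,x^{(r)}$. The input and the label are
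$$U=(t,x),\qquad Y=\big(\partial_t\log p_t(x^{(a)}\mid x^{(<a)},z)\big)_{a\le r}.$$
CTSM is the case $r=1$, and CTSM-v is the case $r=D$.

We call any Markov kernel from $z$ to a pair $(U,Y)$ with $Y\in\mathbb R^r$ a *design*. Our lower bounds hold for designs, so they also cover extra conditioning variables and other ways of splitting the time score. Our upper bounds use actual conditional paths.

**Estimating the time score.** The model is $s_\theta(U)=\mathbb E_\theta[Y\mid U]$. For a conditional path, its entries sum to the marginal time score, whose time integral is $\log(p_\theta/p_0)$. We assume that $\mathbb E_\theta[|Y|^2\mid U]$ is finite and that $s_\theta$ can be differentiated under the integral sign. Then
$$g_\theta:=\nabla_\theta s_\theta=\operatorname{Cov}_\theta(S_\theta,Y\mid U)\in\mathbb R^{(D+1)\times r}.\tag{1}$$
Write $v_\theta=\operatorname{Cov}_\theta(Y\mid U)$ for the residual covariance.

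Given $N$ independent training samples, the estimator minimizes
$$\theta'\mapsto\sum_{i=1}^N(Y_i-s_{\theta'}(U_i))^\top\Lambda(U_i)(Y_i-s_{\theta'}(U_i)).$$
Yu et al. use $\Lambda=\lambda(t)I_r$. We allow any positive semidefinite $\Lambda(U)$. It is held fixed during the minimization, but may be chosen with knowledge of the true $\theta$.

**Risk.** Define
$$\mathcal R(\theta)=\operatorname{tr}(I_\theta H^{-1}GH^{-1}),\qquad H=\mathbb E_\theta[g_\theta\Lambda g_\theta^\top],\quad G=\mathbb E_\theta[g_\theta\Lambda v_\theta\Lambda g_\theta^\top].\tag{2}$$
We set $\mathcal R=\infty$ if $H$ is singular or if $H$ or $G$ is not finite. All our results concern $\mathcal R$.

Under the usual conditions for asymptotic normality, $H^{-1}GH^{-1}$ is the limiting covariance of the estimator. Then $\mathcal R/N$ is the asymptotic mean squared error of the log-ratio under $p_\theta$. For maximum likelihood, the corresponding risk is $D+1$.

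Proposition 5 of Yu et al. is built on the same covariance. Their error constant $e(\theta^*,\lambda,p)$ measures the error of the time score before integration. With the time grid replaced by its continuous limit, Jensen's inequality gives $e\ge\mathcal R$, so our lower bounds apply to it too.

## 3 Lower Bounds for Time Score Estimation

The proofs for this section are in Appendix C.

### 3.1 Basic Bound

We first remove the weights from the problem. Let
$$A_\theta=\operatorname{Cov}_\theta(z\mid U),\qquad\Gamma_\theta=\operatorname{Cov}_\theta(z,Y\mid U),\qquad Q_\theta=\operatorname{tr}(\Gamma_\theta v_\theta^+\Gamma_\theta^\top),$$
where $v^+$ is the pseudoinverse. Thus $Q_\theta$ is the part of the conditional variance of $z$ that is linearly explained by the label. The first inequality below is a trace form of the efficiency bound of Chamberlain (1987).

**Lemma 1 (Efficiency bound).** *For every design and every weighting,*
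$$\mathcal R(\theta)\ge\frac{\rho D^2}{\mathbb E_\theta Q_\theta},\qquad Q_\theta\le\min\{r\|A_\theta\|_{\rm op},\ \sqrt r\,\|A_\theta\|_F\}.$$
*This also holds when $\rho$ is known and its row is removed from $g_\theta$ and $I_\theta$.*

Call a path *affine Gaussian* if $x=\Phi_tz+\epsilon_t$, where $\Phi_t$ is a matrix and $\epsilon_t$ is a Gaussian vector independent of $z$. With our reference, this class contains the variance-preserving (VP) path, the bridge path with independent coupling used by Yu et al., and every schedule in the family optimized by Chen et al. (2026a).

**Theorem 2 (Affine Gaussian paths).** *For every affine Gaussian path with $r$ outputs, every weighting and every $\theta$,*
$$\mathcal R(\theta)\ge D^2/r.$$

The bound holds at each $\theta$ separately, so it survives even if the schedule is tuned to the true target.

### 3.2 General Paths

For a general path, $A_\theta$ can have very large eigenvalues. The next result limits how large they can be for all targets at once.

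**Theorem 3 (All paths).** *For every design with $r$ outputs that does not depend on $\theta$, every weighting and every $0<T\le1$,*
$$\sup_{\theta\in\Theta_T}\mathcal R(\theta)\ge\frac D3\sqrt{\frac{DT}r}.$$

The proof generates the target by stochastic localization of the reference. The matrix $A_\theta$ then becomes the diffusion coefficient of a martingale whose total variance is at most $D$.

Every target in $\Theta_T$ satisfies $\mathrm{KL}(p_\theta\|p_0)\le9DT$. So, for $\Delta\le9D$, a path that must serve all targets within divergence $\Delta$ of the reference has worst-case risk at least $\frac D9\sqrt{\Delta/r}$.

### 3.3 Paths with Small Residuals

We now turn to the suggestion that conditional and marginal scores should nearly agree. Exact agreement means $v_\theta=0$. By (1) this forces $g_\theta=0$, so $H$ vanishes together with $G$, and (2) does not give zero error.

To measure approximate agreement we must fix the scale of the label. Multiplying $Y$ by a positive function of $t$ can be absorbed into the weights. We use this freedom to normalize the label at $\theta_0$, as the time score normalization of Yu et al. does.

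**Theorem 4 (Small residuals).** *In the setting of Theorem 3, suppose that $\mathbb E_{\theta_0}|Y|^2\le r$. Suppose also that, for some $0<\delta<1$,*
$$\mathbb E_\theta\log^+(1/\det v_\theta)\le r\log(1/\delta)\quad\text{for all }\theta\in\Theta_T.$$
*Then, for every weighting,*
$$\sup_{\theta\in\Theta_T}\mathcal R(\theta)\ge\frac{D^2T}{3r\log(1/\delta)}.$$

The hypothesis holds in particular if $v_\theta\succeq\delta I_r$. To gain a large factor $K$ over affine Gaussian paths on $\Theta_1$, a design must make some residual variances as small as $e^{-cK}$.

## 4 Design Choices

In this section $r$ divides $D$, and each group has $d=D/r$ coordinates. The constructions and proofs are in Appendix B.

**Choice of Gaussian path.** Theorem 2 is attained by VP paths.

**Theorem 5 (VP paths).** *Run CTSM-v with the VP schedule $\alpha_t=t$, uniform times, and the time score normalization $\lambda(t)=(1-t^2)^2/(1+t^2)$. Then $\sup_{\Theta_1}\mathcal R\le CD$. For every $r$ dividing $D$, some affine Gaussian path with $r$ outputs and weights $\lambda(t)I_r$ has $\sup_{\Theta_1}\mathcal R\le CD^2/r$.*

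**Choice of general path.** One might expect the gap between Theorems 2 and 3 to come from the proof. In fact Theorem 3 has the right exponents.

**Theorem 6 (Secret-sharing path).** *For every $r$ dividing $D$, there is a conditional path with $r$ outputs, not depending on $\theta$, such that*
$$\sup_{\theta\in\Theta_1}\mathcal R(\theta)\le C\,\frac{D^{3/2}}{\sqrt r}\log^{3/2}(2D/r)$$
*for suitable diagonal weights that depend on $(t,x)$ and $\theta$.*

Here is the idea, ignoring logarithms. Cut a group into $\sqrt d$ blocks of dimension $m\approx\sqrt d$, and let the input reveal some random hash values of each quantized block. A model that knows $\mu$ can recover a block from its hashes if the block lies close enough to its mean. Recovery switches on within a change of $1/\sqrt m$ in $\mu$, so a block at its threshold carries information of order $m$. If the numbers of hashes are random, then for every target some block is at its threshold with constant probability.

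The path does not know which block this is. Its single label must respond to that block while ignoring the noise of all the unrecoverable ones. We arrange that the $j$-th digit of the label is determined by *any* $j$ blocks and hidden from fewer. The leading unknown digit then dominates the residual, and it is tied to whichever block is about to be recovered.

**Choice of weighting function.** The position of that digit varies from sample to sample, and so does the size of the residual. Theorem 6 therefore uses regularized inverse-variance weights.

## 5 Minimax Guarantees

Combining Theorems 2, 3, 5 and 6 gives Table 1.

**Corollary 7 (Minimax risk).** *Let $r$ divide $D$. With infima taken over target-independent paths with $r$ outputs and over all weightings,*
$$\frac{D^2}r\le\inf_{\text{affine Gaussian}}\ \sup_{\Theta_1}\mathcal R\le C\frac{D^2}r,$$
$$\frac{D^{3/2}}{3\sqrt r}\le\inf_{\text{all paths}}\ \sup_{\Theta_1}\mathcal R\le C\frac{D^{3/2}}{\sqrt r}\log^{3/2}(2D/r).$$
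*In particular, risk at most $KD$ throughout $\Theta_1$ requires $r\ge D/(9K^2)$.*

Theorem 3 uses the fact that the variance is unknown. A polynomial loss remains when it is known. In that case a weight depending only on time already improves on $D^2$.

**Proposition 8 (Known variance).** *Let $r=1$, let $\rho=1$ be known, and let $\mu$ range over $|\mu|^2\le16D$.*

1. *Every target-independent design, with any weighting, has $\sup_\mu\mathcal R\ge D^{5/4}/3$.*
2. *For all large $D$, there are a conditional path and a weight $\lambda(t)\ge0$, neither depending on $\mu$, with $\sup_\mu\mathcal R\le CD^{3/2}\log D$.*

The proof is in Appendix C.4.

## 6 Discussion

**Other analyses of path-based estimators.** The closest result is Proposition 5 of Yu et al. (2025), whose covariance formula we optimize over designs. Chen et al. (2026a) choose schedules by minimizing a variance term in an upper bound, and Chen et al. (2026b) give finite-sample upper bounds for scalar time score objectives. Chehab et al. (2023) compare paths for estimating a normalizing constant. For spatial scores, efficiency has been studied by Koehler et al. (2023) and Chewi et al. (2025). These works do not determine how the risk depends on the dimension and the number of outputs.

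**Connections with information constraints and localization.** Bounding the trace of an information matrix over all channels is a standard method under communication constraints (Barnes et al., 2020). Here the input may carry unlimited information, and only the dimension of the label is restricted. The covariance estimate behind Theorem 3 is due to Eldan (2020), in the form given by El Alaoui & Montanari (2022). Proposition 8 uses a bound of order $D^{3/2}$ at a fixed noise level. A sharp bound of this kind appears in Proposition 5.1 of *Distribution-Free Regularity Bounds for Diffusion Models* (2026). We include a short proof of the case we need.

**Connections with coding.** Theorem 6 combines random binning (Slepian & Wolf, 1973), the collision argument of the leftover hash lemma (Impagliazzo et al., 1989), and polynomial secret sharing (Shamir, 1979). Releasing digits according to the number of recovered blocks is the idea of priority encoding (Albanese et al., 1996). Abrupt recovery in a Gaussian channel is the all-or-nothing phenomenon (Niles-Weed & Zadik, 2020). Random blocks exposed in succession also appear in lower bounds for parallel sampling (Anari et al., 2024; Kou & Wang, 2026). Our construction uses these tools to make one scalar regression follow an unknown block at its threshold.

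**Limitations.** Our results are asymptotic in $N$ and concern Gaussian targets. As in the analysis of Yu et al., each training sample uses a fresh data point, and we do not treat reuse of a point with many noise draws. The secret-sharing path shows that Theorem 3 is nearly tight, but it is not a practical method, since evaluating its marginal score involves decoding random hashes. We do not know whether weights depending only on $t$ can attain Theorem 6. The exact exponent for known variance is also open.

## 7 Conclusion

On our Gaussian family, scalar CTSM loses a factor of order $D$ to maximum likelihood on the best affine Gaussian path. An arbitrary target-independent path, suitably weighted, can reduce the loss to about $\sqrt D$ and no further. A constant loss requires order $D$ outputs, and CTSM-v achieves it with its default design.

# Appendix

## A Useful Identities

Draw $z\sim p_0$, and then $(U,Y)$ from the design. Let $B$ be an independent Brownian motion in $\mathbb R^D$, and put
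$$\Xi_\tau=\tau z+B_\tau,\qquad\theta_\tau=(\mu_\tau,\rho_\tau)=\Big(\frac{\Xi_\tau}{1+\tau},\frac1{1+\tau}\Big),\qquad\mathcal F_\tau=\sigma(U,\Xi_{\le\tau}).$$
Given $\Xi_{\le\tau}$, the point $z$ has law $p_{\theta_\tau}$, and $(U,Y)$ is still generated from $z$ by the design. Hence the conditional covariances given $\mathcal F_\tau$ are $A_{\theta_\tau}(U)$, $\Gamma_{\theta_\tau}(U)$ and $v_{\theta_\tau}(U)$. We write them as $A_\tau,\Gamma_\tau,v_\tau$, and define $Q_\tau$ likewise.

We use the filtering equation of stochastic localization (El Alaoui & Montanari, 2022, Theorem 2), applied conditionally on $U$. There is an $\mathcal F_\tau$-Brownian motion $\tilde B$ such that, for square-integrable $f=f(z,Y)$,
$$d\,\mathbb E[f\mid\mathcal F_\tau]=\operatorname{Cov}(f,z\mid\mathcal F_\tau)\,d\tilde B_\tau.\tag{3}$$
Taking $f=z$ and using the Itô isometry gives Eldan's estimate
$$\mathbb E\int_0^\infty\|A_\tau\|_F^2\,d\tau\le\mathbb E|z|^2=D.\tag{4}$$

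**Lemma 9 (Reduction to localization).** *Let $\tau_*$ be the minimum of $T$ and the first time at which $|\mu_\tau|^2=16DT$. Then $\mathbb E\tau_*\ge15T/16$, and for every weighting,*
$$\sup_{\Theta_T}\mathcal R\ge\frac{D^2\,\mathbb E\tau_*}{2\,\mathbb E\int_0^{\tau_*}Q_\tau\,d\tau}.$$

*Proof.* The process $\mu_\tau=\mathbb E[z\mid\Xi_{\le\tau}]$ is a martingale with $\mathbb E|\mu_T|^2\le DT$. Doob's inequality gives $\mathbb P(\tau_*<T)\le1/16$.

Let $Q_*=\inf_{\Theta_T}\mathbb E_\theta Q_\theta$. The event $\{\tau<\tau_*\}$ is determined by $\Xi_{\le\tau}$ and implies $\theta_\tau\in\Theta_T$. Conditioning on $\Xi_{\le\tau}$ therefore gives $\mathbb E\int_0^{\tau_*}Q_\tau\,d\tau\ge Q_*\mathbb E\tau_*$. Lemma 1 and $\rho\ge1/2$ give $\sup\mathcal R\ge D^2/(2Q_*)$. ∎

## B Probability Paths

### B.1 Variance-Preserving Paths: Proof of Theorem 5

**One coordinate.** Let $\alpha$ be uniform on $(0,\bar\alpha)$, where $\bar\alpha\in\{1/2,1\}$, and let $x_i=\alpha z_i+\sqrt{1-\alpha^2}\,\epsilon_i$ with $\epsilon_i$ standard normal. The conditional score with respect to $\alpha$ is
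$$y_i=\frac{\alpha(1-\epsilon_i^2)}{1-\alpha^2}+\frac{\epsilon_iz_i}{\sqrt{1-\alpha^2}}.$$
With $\lambda=\lambda(\alpha)$ and $\beta_i=1+\mu_i^2$, this gives $\mathbb E[\lambda^2y_i^4]\le C\beta_i^2$.

Put $\nu=1-\alpha^2(1-\rho)\in[1/2,1]$ and $u=x_i-\alpha\mu_i$. Given $\alpha$, we have $u\sim\mathcal N(0,\nu)$. The model is $s_i=\partial_\alpha\log\mathcal N(x_i;\alpha\mu_i,\nu)$. Writing primes for $\partial_\alpha$, its gradient $g_i$ in $(\mu_i,\rho)$ has entries
$$g_i^\mu=\Big(\frac\alpha\nu\Big)'u-\frac{\alpha\mu_i}\nu,\qquad g_i^\rho=\Big(\frac{\alpha^2}{2\nu^2}\Big)'u^2-\frac{\alpha^2\mu_i}{\nu^2}u-\Big(\frac{\alpha^2}{2\nu}\Big)'.$$
Since $(\alpha/\nu)'>0$, these are polynomials in $u$ of degrees exactly one and two. So $H_i=\mathbb E[\lambda g_ig_i^\top]$ is positive definite.

As $|\mu_i|\to\infty$, the matrix $H_i/\beta_i$ converges, uniformly in $\rho$, to the $\lambda$-weighted second moment of $(\alpha/\nu,\ \alpha^2u/\nu^2)$. This limit is also positive definite. Compactness gives the first bound below, and Cauchy–Schwarz gives the second:
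$$c\beta_iI_2\preceq H_i\preceq C\beta_iI_2,\qquad\mathbb E|e_i|^2\le C\beta_i^2,\quad\text{where }e_i=\lambda g_i(y_i-s_i).$$

**CTSM-v.** Embed $H_i$ and $e_i$ in the coordinates $(\mu_i,\rho)$. Then $H=\sum_iH_i$, and $H^{-1}GH^{-1}$ is the covariance of $\psi=H^{-1}\sum_ie_i$. The $e_i$ are uncorrelated, because they are centered and independent given the input.

Let $b_i=H_i^{\mu\rho}/H_i^{\mu\mu}$, so that $|b_i|\le C$. Let $h_i\ge c\beta_i$ be the Schur complement of $H_i^{\mu\mu}$ in $H_i$. Solving for $\psi$ gives
$$\psi_\rho=\frac{\sum_i(e_i^\rho-b_ie_i^\mu)}{\sum_ih_i},\qquad\psi_i=\frac{e_i^\mu}{H_i^{\mu\mu}}-b_i\psi_\rho.$$
Thus $\mathbb E\psi_\rho^2\le C\sum_i\beta_i^2/(\sum_i\beta_i)^2\le C$ and $\mathbb E\psi_i^2\le C$. It follows that $\mathcal R\le CD$ for both values of $\bar\alpha$.

**Fewer outputs.** Take $t$ uniform, and divide $[0,1/2]$ into $d$ equal slots. In slot $j$, raise $\alpha$ linearly from $0$ to $1/2$ for the $j$-th coordinate of every group, and keep the other schedules constant. Use weight $\lambda(\alpha)/d^2$. On $[1/2,1]$, move all schedules to $1$, with weight zero.

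Within a slot, each output is $d\,y_i$ for a single coordinate $i$. Both $H$ and $G$ are therefore $1/(2d)$ times their values above for $\bar\alpha=1/2$. Hence $\mathcal R\le CDd$. ∎

### B.2 The Secret-Sharing Design

We first build a design for a single group, so in this subsection $z\sim\mathcal N(\mu,\sigma^2I_d)$ with $\sigma^2=\rho\in[1/2,1]$. Appendix B.3 turns it into a path.

**Definition.** Let $m$ be large, and let $1\le k\le m$ with $km\le d$. Let $q\in[m^3,2m^3)$ be a power of two, and put $L=\log q$. Fix distinct points $\zeta_1,\dots,\zeta_k\in\mathbb F_q$ and a map $\chi:\mathbb F_q\to\{\pm1\}$ that takes each value equally often.

Take disjoint blocks $z_1,\dots,z_k\in\mathbb R^m$ of $z$. The *cell* of block $b$ is $W_b=\lfloor mz_b\rfloor\in\mathbb Z^m$.

The public randomness consists of uniformly random functions $h_{b,i}:\mathbb Z^m\to\mathbb F_q$, for $b\le k$ and $i\in\mathbb Z$, and nonnegative random integers $n_b$. All are independent of each other and of $z$. We call $h_{b,i}(W_b)$ the *symbol* of block $b$ with index $i$. For $1\le i\le k$, let $P_i$ be the polynomial of degree less than $k$ with
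$$P_i(\zeta_b)=h_{b,i}(W_b)\quad\text{for all }b.$$

- The *message* lists the symbols with indices $-n_b<i\le0$ for each $b$, and the coefficients of degree at least $i$ of each $P_i$.
- The *input* $U$ is the public randomness together with the message.
- The *digit* $f_i$ is $\chi$ applied to the coefficient of degree $i-1$ of $P_i$.
- The *label* is $F=\sum_{i=1}^k4^{-i}f_i$.

Let $M=\mathbb E_\theta[F\mid U]$, $v=\operatorname{Var}_\theta(F\mid U)$ and $\eta=16^{-k}$. For fixed $U$, the function $M$ is a ratio of Gaussian integrals and is smooth in $\theta$. Throughout this subsection, we also average over $\mu$ uniform on $[0,1/m)^d$.

**Shells and deficits.** Let $R_b=|z_b-\mu_b|$, and let $V(R)$ be the volume of a ball of radius $R$ in $\mathbb R^m$. Define
$$\kappa_b=\lceil\log_q(m^mV(R_b))\rceil,\qquad\ell_b=\kappa_b-n_b.$$
The *deficit* $\ell_b$ is roughly the number of further symbols needed to recover $W_b$.

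A *shell* is the interval of radii sharing one value of $\kappa_b$. Its endpoints have ratio $e^{L/m}$. Call a block *regular* if its shell lies in $[\sqrt m/2,2\sqrt m]$. This fails with probability at most $e^{-cm}$. For fixed $\mu$ we have two facts.

**(G1)** At most $Cq^\kappa$ cells can contain a regular block with $\kappa_b\le\kappa$. Indeed, cells have volume $m^{-m}$ and diameter $m^{-1/2}$. Enlarging a radius $R\ge\sqrt m/2$ by this diameter multiplies the volume by at most $e^2$.

**(G2)** Given a regular value $\kappa_b=\kappa$, every cell has probability at most $Cq^{1-\kappa}$. Indeed, let $R$ be the inner radius of the shell. The radii in $[R,2^{1/m}R]$ fill a volume $q^{\kappa-1}m^{-m}$. On that set, the Gaussian density is at least $e^{-8}$ times its maximum over the shell.

**A block at its threshold.** For $b,j\in\{1,\dots,k\}$, let $E_{b,j}$ be the following event about the blocks other than $b$:

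- all of them are regular;
- exactly $j-1$ of them have deficit at most $j$;
- for each integer $s\ge1$, fewer than $s$ of them have deficit within distance $4s$ of $j$.

On this event, the $s$-th nearest deficit on either side of $j$ is at distance more than $4s$ from $j$.

Given $n_b=n$, let $\mathcal I$ be the union of the six shells on which $j-2\le\ell_b\le j+3$. Call $n$ *admissible for $j$* if $\mathcal I\subset[\sigma\sqrt m-1,\sigma\sqrt m+1]$. In that case the six shells are regular and have length of order $L/\sqrt m$. Moreover, the density of $R_b$ on $\mathcal I$ lies between two positive absolute constants.

**Lemma 10 (One block at its threshold).** *For $m$ large, if $\mathbb P(E_{b,j})\ge1/(4k)$ and $n$ is admissible for $j$, then*
$$\mathbb E\Big[\mathbf 1_{E_{b,j}}\frac{|\nabla_{\mu_b}M|^2}{v+\eta}\ \Big|\ n_b=n\Big]\ge c\,\mathbb P(E_{b,j})\frac{\sqrt m}L.$$

*Proof.* Condition throughout on $n_b=n$. Let $\mathbb P_-$, $\mathbb P_+$ and $\mathbb P_*$ denote conditioning on $E_{b,j}$ together with $\ell_b=j-2$, with $\ell_b=j+3$, and with $R_b\in\mathcal I$, respectively. Each conditioning event has probability at least $c/(k\sqrt m)$. Put
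$$F_{<j}=\sum_{i<j}4^{-i}f_i,\qquad X=4^j(M-F_{<j}).$$
We show that $X$ predicts $f_j$ under $\mathbb P_-$ but not under $\mathbb P_+$. It must then vary quickly with $R_b$.

*Step 1: recovery.* Let $\tilde z$ be a conditionally independent copy of $z$ given $(\mu,U)$, and mark its quantities with tildes. It produces the same message as $z$. Like $z$, it is independent of the hash functions given $\mu$ and the integers $n_{b'}$.

Fix a block $b'$ and integers $i\ge1$ and $a$. Consider the event that $b'$ is regular, $\ell_{b'}\le a$, and $W_{b'}$ and $\tilde W_{b'}$ are distinct cells sharing all symbols with indices in $(-n_{b'},i)$. On this event, one of the $Cq^{a+n_{b'}}$ cells counted in (G1) differs from $\tilde W_{b'}$ and matches it in $n_{b'}+i-1$ symbols. By a union bound, the event has probability at most
$$Cq^{a-i+1}.\tag{5}$$

Let $\iota$ be the first index with $\tilde P_\iota\ne P_\iota$, or $\infty$ if there is none. If $\iota=i$, then $\tilde P_i-P_i$ is nonzero and has degree less than $i$. So among any $i$ blocks there is one whose two cells differ, although they share all symbols with indices in $(-n_{b'},i)$.

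On $E_{b,j}$, for each $i<j$, there are $i$ regular blocks with deficit at most $j-4(j-i)$. If also $\ell_b=j-2$, there are $j$ regular blocks with deficit at most $j-2$. In both cases the exponent in (5) is at most $-1-(j-i)$. Sum over blocks, divide by the probability of the conditioning event, and use $k^2\sqrt m/q\le m^{-1/2}$. This gives
$$\mathbb P_\bullet(\iota=i)\le Cm^{-1/2}q^{-(j-i)}.\tag{6}$$
Here $\bullet$ is any of $-,+,*$ when $i<j$, and is $-$ when $i=j$.

Let $\tilde X=4^j(\tilde F-F_{<j})$. If $\iota=i<j$, then $|\tilde X|\le3\cdot4^{j-i}$. If $\iota\ge j$, then $|\tilde X|\le4/3$. If $\iota>j$, then $f_j\tilde X\ge2/3$. Given $(z,\mu,U)$, the variable $\tilde X$ has mean $X$ and variance $16^jv$. Hence (6) yields
$$\mathbb E_\bullet[X^2+16^jv]\le C\quad(\bullet\in\{-,+,*\}),\qquad\mathbb E_-[f_jX]\ge\tfrac23-Cm^{-1/2}.\tag{7}$$

*Step 2: secrecy.* Work under $\mathbb P_+$. Let $\mathcal A$ be the set of the $j-1$ blocks with deficit at most $j$, and let $\mathcal B$ be the rest, so that $b\in\mathcal B$. Condition further on $\mu$, on all $n_{b'}$ and $\kappa_{b'}$, and on the blocks in $\mathcal A$. The hash functions remain uniform. The cells in $\mathcal B$ are independent of them and of each other, and satisfy (G2).

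Let $Z$ list the symbols with indices $-n_{b'}<i\le j$ of every $b'\in\mathcal B$, together with the published coefficients of every $P_i$ with $i>j$. It takes values in a finite vector space $\mathcal Z$. We show that $Z$ is nearly uniform, even given the hash functions.

Draw the cells in $\mathcal B$ twice independently, and form $Z$ and $Z'$ with the same hash functions. Suppose the two draws agree exactly on a set $\mathcal B_0$ of $s$ blocks. For $i>j$, the difference of the two polynomials with index $i$ is uniform among the polynomials of degree less than $k$ that vanish at $j-1+s$ given points. It has degree less than $i$ with probability
$$q^{-(k-i)}\,q^{(s-1-(i-j))_+}.$$
The exponents in the second factor sum over $i>j$ to at most $s(s-1)/2$. Each listed symbol of a block outside $\mathcal B_0$ agrees with probability $1/q$, and all these agreements are independent. So the conditional probability of $Z=Z'$ is at most
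$$|\mathcal Z|^{-1}q^{s(s-1)/2}\prod_{b'\in\mathcal B_0}q^{n_{b'}+j}.$$

The $\chi^2$-divergence between the law of (hash functions, $Z$) and the law in which $Z$ is independent and uniform equals $|\mathcal Z|\,\mathbb P(Z=Z')-1$. Call it $\mathcal D$. The case $s=0$ contributes at most $1$ to the first term. By (G2),
$$\mathcal D\le\sum_{\mathcal B_0\ne\emptyset}q^{s(s-1)/2}\prod_{b'\in\mathcal B_0}Cq^{1-(\ell_{b'}-j)}.$$
Block $b$ has $\ell_b-j=3$. By the definition of $E_{b,j}$, the $l$-th smallest value of $\ell_{b'}-j$ in $\mathcal B$ is therefore at least $2l+1$. The power of $q$ in each summand is thus at most $s(s-1)/2-s(s+1)\le-2s$. Hence
$$\mathcal D\le\sum_{s\ge1}(Ck/q^2)^s\le Ck/q^2.$$

The message and $f_1,\dots,f_j$ are functions of the hash functions and $Z$. Given the hash functions, the values of $P_j$ on $\mathcal A$ are fixed. Its $k-j+1$ values on $\mathcal B$ are then in affine bijection with its coefficients of degree at least $j-1$, because a polynomial of degree less than $j-1$ with $j-1$ roots is zero. So if $Z$ were uniform, $f_j$ would be a fair sign independent of $(U,f_1,\dots,f_{j-1})$.

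Let $\bar f$ be the actual conditional mean of $f_j$ given these variables and the conditioning above. Twice the total variation distance is at most $\sqrt{\mathcal D}$, so $\mathbb E_+\bar f^2\le\mathbb E_+|\bar f|\le C\sqrt k/q$. Since $X$ is a function of $(\mu,U,f_1,\dots,f_{j-1})$, Cauchy–Schwarz and (7) give
$$|\mathbb E_+[f_jX]|=|\mathbb E_+[\bar fX]|\le Cm^{-1/2}.\tag{8}$$

*Step 3: the gradient.* Write $z=\mu+\sigma\xi$. Shift $z$ and $\mu$ by the same element of $m^{-1}\mathbb Z^d$, and shift the arguments of the hash functions accordingly. This preserves the law of the hash functions and leaves the digits, $M$, $\nabla_\mu M$ and $v$ unchanged. For fixed $\xi$, their joint law is therefore periodic in $\mu$. So we may compute all the expectations above by taking $z$ uniform on $[0,1/m)^d$, independent of $\xi$, and setting $\mu=z-\sigma\xi$.

In this representation, $R_b=\sigma|\xi_b|$ is independent of $z$, $U$, the direction of $\xi_b$, and the other coordinates of $\xi$. The three conditional laws differ only in the law of $R_b$. With everything else fixed, the digits are constant and $|\partial X/\partial R_b|\le4^j|\nabla_{\mu_b}M|$. By (7) and (8), for large $m$,
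$$\frac12\le\mathbb E_-[f_jX]-\mathbb E_+[f_jX]\le\mathbb E_*\int_{\mathcal I}\Big|\frac{\partial X}{\partial R_b}\Big|\,dR_b\le C|\mathcal I|\,\mathbb E_*\big[4^j|\nabla_{\mu_b}M|\big].$$
By (7) we also have $\mathbb E_*[16^j(v+\eta)]\le C$. Cauchy–Schwarz now gives
$$\mathbb E_*\frac{|\nabla_{\mu_b}M|^2}{v+\eta}\ge\frac c{|\mathcal I|^2}.$$
The conditioning event has probability at least $c\,\mathbb P(E_{b,j})|\mathcal I|$, and $|\mathcal I|\le CL/\sqrt m$. This proves the lemma. ∎

**Choice of parameters.** For large $d$ and a small absolute constant $c_0$, set
$$m=\lfloor\sqrt{d\log d}\rfloor,\qquad k=\lfloor c_0m/L\rfloor,\qquad\bar n=\log_q(m^mV(\sqrt m)).$$
Then $km\le d$, since $L\ge\log d$. Let each $n_b$ be uniform on the integers within $2m/L$ of $\bar n$. These are positive, since $\bar n\ge(m\log m)/L$. Their number $N_0$ is of order $m/L$. None of these choices depends on $\theta$.

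**Lemma 11 (Total information).** *With these parameters, for every $\sigma^2\in[1/2,1]$,*
$$\mathbb E\frac{|\nabla_\mu M|^2}{v+\eta}\ge c\frac kL\ge c\frac{\sqrt d}{\log^{3/2}d}.$$

*Proof.* Fix $b$. The map $j\mapsto1+\#\{b'\ne b:\ell_{b'}\le j\}$ is a nondecreasing map of $\{1,\dots,k\}$ into itself, so it has a fixed point. Let $K_j$ be the event that $j$ is a fixed point. Then $\sum_j\mathbb P(K_j)\ge1$.

A regular value $\kappa$ satisfies $|\kappa-\bar n|\le(m\log2)/L+1$. For small $c_0$ and large $m$, this gives $|\kappa-j-\bar n|\le m/L$ for all $1\le j\le k$. Hence both $\{\ell_{b'}\le j\}$ and $\{\ell_{b'}>j\}$ have probability at least $1/5$.

Condition on $K_j$ and on which blocks have deficit at most $j$. The blocks remain independent. Each deficit lies within $4s$ of $j$ with probability at most $5(8s+1)/N_0\le45s/N_0$. So $E_{b,j}$ fails with conditional probability at most
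$$5ke^{-cm}+\sum_{s\ge1}\binom ks\Big(\frac{45s}{N_0}\Big)^s\le5ke^{-cm}+\sum_{s\ge1}\Big(\frac{45ek}{N_0}\Big)^s\le\frac12,$$
if $c_0$ is small. Thus $\sum_j\mathbb P(E_{b,j})\ge1/2$. The terms that are at least $1/(4k)$ sum to at least $1/4$.

The events $E_{b,j}$ are disjoint in $j$. Indeed, if $E_{b,j}$ and $E_{b,j+s}$ both held, then $s$ deficits would lie in $(j,j+s]$, which $E_{b,j}$ forbids.

For each $j$, order $\sqrt m/L$ values of $n_b$ are admissible, and all lie in its range. So $n_b$ is admissible with probability at least $c/\sqrt m$. Summing Lemma 10 over $j$ and $n$ gives $\mathbb E[|\nabla_{\mu_b}M|^2/(v+\eta)]\ge c/L$. Finally, sum over $b$. ∎

### B.3 From the Design to a Path: Proof of Theorem 6

For $d$ below an absolute constant, the claim follows from Theorem 5. Assume now that $d$ is large.

**Symmetrization.** In each group, add to the public randomness a Haar orthogonal matrix $O$, a shift $u$ uniform on $[0,1/m)^d$, a phase $\varphi$ uniform on $[0,2\pi)$, and a fair coin. On heads, apply the design of Appendix B.2 to $Oz+u$. On tails, send an empty message and use the label $F=\cos((Oz)^1+\varphi)$, where the superscript denotes the first coordinate.

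For this design, let $J=\mathbb E_\theta[g_\theta g_\theta^\top/(v_\theta+\eta)]$, a matrix of size $d+1$. Given $O$, the mean $O\mu+u$ is uniform modulo $m^{-1}\mathbb Z^d$, and $(O\mu)^1+\varphi$ is uniform modulo $2\pi$. By the periodicity noted in Step 3,
$$J=\mathbb E[\operatorname{diag}(O^\top,1)\,J_0\,\operatorname{diag}(O,1)]$$
for a matrix $J_0$ that depends only on $\rho$. Hence $J=\operatorname{diag}(j_1I_d,\ j_2)$.

Lemma 11 gives $j_1\ge c/(\sqrt d\log^{3/2}d)$. On tails, the regression function is $e^{-\rho/2}\cos((O\mu)^1+\varphi)$ and $v+\eta\le2$, so $j_2\ge c$.

**The path.** Take $t$ uniform, and fix a small $\gamma>0$. For $t\in[1/3,2/3]$, generate the groups of $x$ independently given $z$, each as follows.

- Draw $x^1$ standard normal, and generate all public randomness $\omega$ of the group as a measurable function of $x^1$.
- Given $\omega$, finitely many messages are attainable. Assign them intervals of equal Gaussian mass that partition $\mathbb R$. Draw $x^2$ from the standard normal restricted to the interval of the actual message.
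- Draw $x^3$ from the density $\phi(x^3)(1+\gamma tF\operatorname{sgn}x^3)$, where $\phi$ is the standard normal density.
- Draw the other coordinates standard normal.

On $[0,1/3]$, interpolate the conditional densities linearly from $p_0$. On $[2/3,5/6]$, interpolate them linearly to the VP kernel with $\alpha=5/6$, and then follow the VP path. Give weight zero to times outside $[1/3,2/3]$.

This defines a conditional path that does not depend on $\theta$. Its marginal densities are positive, because every attainable message has positive probability. On the linear pieces, the conditional time scores are bounded at each interior time, so the assumptions of Section 2 hold.

**The risk.** On the middle third, the output of a group is
$$Y_a=\gamma\operatorname{sgn}(x^3)\,\frac F{1+\gamma tF\operatorname{sgn}x^3}=\gamma\operatorname{sgn}(x^3)\,(F+O(\gamma)).$$
The conditional law of the group's data given $(t,x)$ is its law given $\omega$ and the message, reweighted by a factor $1+O(\gamma)$. Divide $Y_a$ by the known factor $\gamma\operatorname{sgn}x^3$. Its conditional variance then differs from that of $F$ in the symmetrized design by $O(\gamma)$. By (1), its gradient differs by $O(\gamma)\,\mathbb E[|S_\theta|\mid\omega,\text{message}]$, where $S_\theta$ is the group's parameter score.

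Give output $a$ the weight $1/(\operatorname{Var}_\theta(Y_a\mid t,x)+\gamma^2\eta)$. Since $\eta>0$ is fixed and $\mathbb E|S_\theta|^2$ is bounded on $\Theta_1$,
$$H\to\tfrac13\operatorname{diag}(j_1I_D,\ rj_2)\quad\text{as }\gamma\to0,\text{ uniformly on }\Theta_1.$$
The outputs are independent given the input, so $\Lambda v_\theta\Lambda\preceq\Lambda$ and $G\preceq H$. For small enough $\gamma$,
$$\mathcal R\le\operatorname{tr}(I_\theta H^{-1})\le C\Big(\frac D{j_1}+\frac D{rj_2}\Big)\le CD\sqrt d\,\log^{3/2}d.\qquad∎$$

## C Theoretical Results

### C.1 Proofs of Lemma 1 and Theorem 2

Drop the subscript $\theta$, and assume $\mathcal R<\infty$. Let $w=Y-s$. Let $\psi$ be the first $D$ coordinates of $H^{-1}g\Lambda w$, and let $\pi=\Gamma v^+w$. Then $\mathcal R\ge\mathbb E|\psi|^2/\rho$ and $\mathbb E|\pi|^2=\mathbb EQ$.

The first $D$ rows of $g$ equal $\Gamma/\rho$, and $vv^+\Gamma^\top=\Gamma^\top$. So $\mathbb E[g\Lambda w\pi^\top]$ is $\rho$ times the first $D$ columns of $H$. This gives $\mathbb E[\psi\pi^\top]=\rho I_D$. Taking the trace and applying Cauchy–Schwarz,
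$$\rho^2D^2\le\mathbb E|\psi|^2\,\mathbb EQ\le\rho\,\mathcal R\,\mathbb EQ.$$
The argument is the same when $\rho$ is known.

The conditional covariance of $(z,Y)$ is positive semidefinite, so $\Gamma v^+\Gamma^\top\preceq A$. The left side has rank at most $r$. Thus $Q$ is at most the sum of the $r$ largest eigenvalues of $A$, which completes Lemma 1.

For an affine Gaussian path, $(z,x)$ is jointly Gaussian given $t$. Hence $A\preceq\rho I_D$ and $Q\le r\rho$. Theorem 2 follows. ∎

### C.2 Proof of Theorem 3

By Lemma 1, Cauchy–Schwarz and (4),
$$\mathbb E\int_0^{\tau_*}Q_\tau\,d\tau\le\sqrt r\ \mathbb E\int_0^{\tau_*}\|A_\tau\|_F\,d\tau\le\sqrt{rD\,\mathbb E\tau_*}.$$
Lemma 9 then gives
$$\sup_{\Theta_T}\mathcal R\ge\frac D2\sqrt{\frac{15DT}{16r}}\ge\frac D3\sqrt{\frac{DT}r}.\qquad∎$$

### C.3 Proof of Theorem 4

Apply (3) to $Y$. Since $\mathbb E[YY^\top\mid\mathcal F_\tau]$ is a continuous martingale, $v_\tau$ is a continuous semimartingale with drift $-\Gamma_\tau^\top\Gamma_\tau$. Fix $\varepsilon>0$. By Itô's formula and the concavity of $\log\det$, the process
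$$\log\det(v_\tau+\varepsilon I_r)+\int_0^\tau\operatorname{tr}\big(\Gamma_s(v_s+\varepsilon I_r)^{-1}\Gamma_s^\top\big)\,ds$$
is a local supermartingale. It is bounded below by $r\log\varepsilon$. By Jensen's inequality and $\mathbb E_{\theta_0}|Y|^2\le r$, its initial mean is at most $r\log(1+\varepsilon)$. It is therefore a supermartingale.

The time $\tau_*$ depends only on $\Xi$. Given $\Xi_{\le\tau_*}$, the input has its law under $\theta_{\tau_*}\in\Theta_T$. The hypothesis thus gives $\mathbb E\log\det(v_{\tau_*}+\varepsilon I_r)\ge-r\log(1/\delta)$. Apply optional stopping, and let $\varepsilon\downarrow0$ by monotone convergence. We obtain
$$\mathbb E\int_0^{\tau_*}Q_\tau\,d\tau\le r\log(1/\delta).$$
Lemma 9 gives the claim with constant $15/32>1/3$. ∎

### C.4 Proof of Proposition 8

**Lower bound.** Draw $\mu\sim\mathcal N(0,I_D)$, then $z\sim\mathcal N(\mu,I_D)$, then $(U,Y)$. We have $\mu=z/2+\xi/\sqrt2$, where $\xi$ is standard normal and independent of $(z,U)$.

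Let $\hat z=\mathbb E[z\mid U,\mu]$. Its Jacobian in $\mu$ is $A$. Conditioning on $(U,\mu)$ shows that $\mathbb E[z^\top Az]\ge\mathbb E\|A\|_F^2$. Gaussian integration by parts in $\xi$, along the direction of $z$, gives
$$\mathbb E[z^\top Az]=\sqrt2\,\mathbb E[(\xi\cdot z)(z\cdot\hat z)]\le\sqrt2\,(\mathbb E|z|^2)^{1/2}(\mathbb E|z|^4)^{1/2}\le7D^{3/2}.$$
Here we used $\mathbb E|\hat z|^4\le\mathbb E|z|^4$ and $z\sim\mathcal N(0,2I_D)$. Hence $\mathbb EQ\le\sqrt7D^{3/4}$.

Since $|\mu|^2\le16D$ with probability at least $15/16$, Lemma 1 gives
$$\sup_\mu\mathcal R\ge\frac{15}{16\sqrt7}D^{5/4}\ge\frac{D^{5/4}}3.$$

**Upper bound.** Use the design of Appendix B.2 with $d=m=D$ and $k=1$. Take $n_1$ to be a fixed value that is admissible for $j=1$ and $\sigma=1$. The event $E_{1,1}$ is certain, and $\eta=1/16$. Lemma 10 therefore gives $\mathbb E|\nabla_\mu M|^2\ge c\sqrt D/\log D$.

Apply the rotation, the shift and the path of Appendix B.3, without the coin. Use the weight $\gamma^{-2}$ on $[1/3,2/3]$ and zero elsewhere. Since $|F|=1/4$, for small $\gamma$ we have $G\preceq H$ and $H\succeq c(\sqrt D\log D)^{-1}I_D$. Hence
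$$\mathcal R\le\operatorname{tr}H^{-1}\le CD^{3/2}\log D.\qquad∎$$
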